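# Precision limit and collapse of the relative error regression estimator with censored functional data and additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel estimator of the relative error regression is often tested on responses with additive Gaussian noise, for which the inverse moments defining its target do not exist. We determine what it estimates there, and how well. The covariate is functional, censoring is independent, and the noise has a smooth, positive, log-concave density. Tail conditions are imposed on the noise and the censoring.

At any fixed noise level, the estimator tends to zero in probability when the bandwidth vanishes and the expected number $N$ of neighbours diverges. When the signal-to-noise ratio $\mu$ tends to infinity and the smoothing bias is negligible, we obtain its pointwise limit laws and its first-order risk for all $N\gg\log\mu$. Before collapsing, it concentrates at a ratio of Hadamard finite parts. For Gaussian noise, the mean squared error turns upward, asymptotic normality ends, and the collapse occurs at orders $N\asymp\mu^{-2}e^{j\mu^2/3}$, for $j=1,2,3$ respectively. For large $\mu$, we also find the least mean squared error attainable with unlimited data and vanishing deterministic bandwidths, with its exact constant, and the limit law of the number of neighbours at which the collapse first occurs.

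**Keywords:** Censoring · Finite part · Functional data analysis · Lévy distribution · Relative error regression.

**Mathematics Subject Classification:** Primary 62G08, 62G20 · Secondary 60F05, 62N02.

## 1. Introduction

The predictor of a positive response $Y$ that minimizes the mean squared relative error is
$$r(x)=\frac{\mathrm E[Y^{-1}\mid X=x]}{\mathrm E[Y^{-2}\mid X=x]};$$
see Park and Stefanski (1998). Jones et al. (2008) estimated it by kernel smoothing, and Demongeot et al. (2016) treated functional covariates. Mechab et al. (2019) introduced Kaplan–Meier weights for censored functional data and studied consistency and asymptotic normality. Further results for incomplete data were obtained by Bouhadjera et al. (2019), Bouhadjera and Ould Saïd (2020) and Boucetta et al. (2023).

This theory requires finite inverse moments. Yet each of the last four papers simulates from a model $Y=m(X)+\sigma\varepsilon$ with Gaussian $\varepsilon$. The response then has a positive density at zero, so $\mathrm E[Y^{-2}\mid X]=\infty$ and $r(x)$ is undefined. The same is true of a positive lifetime whose initial hazard is not zero, such as a Gompertz lifetime. Nevertheless, the reported simulations are successful. *What is the estimator estimating in these models, and does it keep improving with more data?*

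We answer this question for the estimator of Mechab et al. (2019), under the assumptions of Section 3. At a fixed noise level it eventually collapses to zero. When $\mu=m(x)/\sigma$ is large, it first spends an exponentially long range of sample sizes near an explicit value $r^\sharp(x)$, and it leaves that value in three stages. In particular, its precision is limited. For Gaussian noise and the uniform kernel, the least relative mean squared error attainable with unlimited data and vanishing deterministic bandwidths is asymptotic, as $\mu\to\infty$, to
$$\frac34\left(\frac{2\pi}{\bar G(m(x))}\right)^{1/3}e^{-\mu^2/3},$$
where $\bar G$ is the survival function of the censoring time. No other admissible kernel lowers this value, and it does not depend on the small ball probability.

Several ingredients are classical. Lehmann and Shaffer (1988) discuss the heavy tails of reciprocals. For a fixed law without covariates or censoring, the collapse follows from stable limit theory for sums and sums of squares, as in Logan et al. (1973). Transitions between Gaussian and stable limits at exponential sample sizes occur for sums of random exponentials (Ben Arous et al., 2005). The expression of the principal value mean of a reciprocal normal variable by Dawson's integral is also known; see Lecomte (2013). To our knowledge, the transitions, the risk formula, the precision limit and the collapse law given below are new, even for complete data.

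Section 2 describes the model, the estimator and $r^\sharp$. Section 3 states the assumptions and results. Section 4 evaluates the thresholds, and Section 5 concludes. The proofs are in the appendix.

## 2. Description of the Model and Estimator

### 2.1 The model

Let $X$ take values in a semi-metric space $(\mathcal F,d)$. Let $\varepsilon$ be independent of $X$, with density $p$, and let $m$ be a positive measurable function. We treat two models together, indexed by the number $\nu$ of sides from which the response can approach zero.

- In the *additive model* ($\nu=2$), $Y=m(X)+\sigma\varepsilon$.
- In the *positive model* ($\nu=1$), the law of $Y$ given $X$ is the preceding one conditioned on $Y>0$.

The censoring time $C$ is independent of $(X,Y)$ and has survival function $\bar G=1-G$. We observe $n$ independent copies of $(X,T,\delta)$, where $T=Y\wedge C$ and $\delta=\mathrm I_{\{Y\le C\}}$.

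### 2.2 The estimator

Fix $x\in\mathcal F$, a kernel $K$ and a bandwidth $h$, and put $K_i=K(d(x,X_i)/h)$. Let $\bar G_n$ be the Kaplan and Meier (1958) estimator of $\bar G$. The estimator under study is
$$\widehat r_n(x)=\frac{\sum_{i=1}^n w_iT_i^{-1}}{\sum_{i=1}^n w_iT_i^{-2}},\qquad w_i=\frac{\delta_iK_i}{\bar G_n(T_i-)},\tag{1}$$
with $0/0=0$. The left limit only serves to avoid a division by zero at the largest observation. Note that (1) is a weighted mean of the uncensored responses, with weights $w_iY_i^{-2}$.

### 2.3 The finite part regression

Let $f(y)=\sigma^{-1}p((y-m(x))/\sigma)$. In both models we define
$$g_1^\sharp=\int_0^\infty\frac{f(y)-f(-y)}{y}\,\mathrm dy,\qquad g_2^\sharp=\int_0^\infty\frac{f(y)+f(-y)-2f(0)}{y^2}\,\mathrm dy,\qquad r^\sharp(x)=\frac{g_1^\sharp}{g_2^\sharp}.\tag{2}$$
The two integrals are the Hadamard finite parts of the inverse moments of $f$. For a density vanishing near zero they are the ordinary inverse moments. Under our assumptions, $g_2^\sharp>0$ for small $\sigma$.

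For Gaussian noise,
$$r^\sharp(x)=\frac{\sigma H(\mu)}{\mu H(\mu)-1}=m(x)\left(1-\frac2{\mu^2}-\frac6{\mu^4}+O(\mu^{-6})\right),\qquad H(\mu)=e^{-\mu^2/2}\int_0^\mu e^{v^2/2}\,\mathrm dv.$$
To see this, take $\sigma=1$. Then $e^{\mu^2/2}g_1^\sharp=\sqrt{2/\pi}\int_0^\infty e^{-y^2/2}y^{-1}\sinh(\mu y)\,\mathrm dy$ vanishes at $\mu=0$ and has derivative $e^{\mu^2/2}$. An integration by parts, with $f'(y)=(\mu-y)f(y)$, gives $g_2^\sharp=\mu g_1^\sharp-1$.

## 3. Assumptions and Main Results

### 3.1 Fixed noise level: convergence to zero

Write $B(x,h)=\{u:d(x,u)<h\}$, $\phi_x(h)=\mathrm P(X\in B(x,h))$ and $N=n\phi_x(h)$. The letter $c$ denotes positive constants whose value may change at each occurrence. The law of $X$ and the functions $m,p,G,K$ are fixed throughout.

**(H1)** $\phi_x(h)>0$ for $h>0$, and $\phi_x(h)\to0$ as $h\to0$. The function $m$ is continuous at $x$, and $\mathrm P(m(X)>m(x))>0$.

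**(H2)** $K$ is nonnegative, bounded and zero outside $[0,1)$, and $\mathrm E[K_1]\ge c\,\phi_x(h)$ for small $h$.

**(H3)** $\varepsilon$ has mean 0 and variance 1, and $p=e^{-V}$ with $V$ convex and twice continuously differentiable on $\mathbb R$. For some $A\ge0$, $|V'(v)|+V''(v)\le c|v|^A$ when $v\le-1$.

**(H4)** $\bar G$ is continuous and positive, $\bar G(0)=1$, and $\limsup_{\sigma\to0}\mathrm E[\bar G(2m(x)+\sigma\varepsilon)^{-k}]<\infty$ for every $k$.

**Remark 1.** The last part of (H1) keeps a positive fraction of the sample at risk at time $m(x)$. Condition (H2) holds for kernels bounded between two positive constants on $[0,1)$. It also holds for the quadratic kernel when $\phi_x(h/2)\ge c\,\phi_x(h)$. Condition (H3) covers Gaussian noise ($A=1$), logistic noise and minimum extreme value noise. In the positive model, the last of these gives Gompertz lifetimes. The moment condition in (H4) holds without censoring, under exponential censoring, and whenever $\inf\bar G>0$.

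**THEOREM 3.1.** *Assume (H1)–(H4) and fix $\sigma>0$. If $h\to0$ and $N\to\infty$, then $\widehat r_n(x)=O_{\mathrm P}(N^{-1/2})$.*

The responses are unbounded, so the Kaplan–Meier weights must be controlled up to the largest observation. This is the purpose of the next lemma.

**LEMMA 3.2.** *Assume (H4). Let $\mathrm E^*$ denote expectation given $(X_j,Y_j)_{j\le n}$. Put $n_i=\#\{j:Y_j\ge Y_i\}$ and, when $\delta_i=1$, $L_i=\bar G(Y_i)/\bar G_n(Y_i-)$. Then $\mathrm E^*[w_i]\le K_i$. For every even $k\ge2$ there is a constant $c_k$, depending only on $k$, such that*
$$\mathrm E^*[\delta_i(L_i-1)^k]\le c_k\,\bar G(Y_i)^{-c_k}\,n_i^{-k/2}.$$

### 3.2 Small noise: limit laws and risk

We now let $\sigma=\sigma_n\to0$. Put $\kappa_j=n\mathrm E[K_1^j]$. By (H2), $\kappa_j\asymp N$ for each $j>0$. Define
$$\mu=\frac{m(x)}\sigma,\qquad \lambda=\nu\mu\,p(-\mu),\qquad s^2=\frac{\kappa_2}{\kappa_1^2\,\mu^2\,\bar G(m(x))},\qquad t=\frac{\pi\lambda^2\kappa_{1/2}^2}{2\kappa_1}.\tag{3}$$
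To first order, $\lambda$ is the conditional density of $|Y|/m(x)$ at zero. The quantity $s\asymp\sigma N^{-1/2}$ is the usual relative standard error. The quantity $t\asymp N\lambda^2$ measures the effect of the responses near zero, and it *increases* with $N$.

Let $\omega=\sup_{u\in B(x,h)}|m(u)-m(x)|$.

**(H5)** $\sigma\to0$, $h\to0$, $N/\log\mu\to\infty$, $\omega=o(\mu^{-A-1})$ and $\omega=o(s+t)$.

The conditions on $\omega$ make the smoothing bias negligible. No upper bound on $N$ in terms of $\mu$ is imposed. Below, $W$ and $W'$ are independent standard normal variables, and
$$R_n=\frac{\widehat r_n(x)}{r^\sharp(x)}-1.$$

**THEOREM 3.3.** *Assume (H1)–(H5).*

*(a) If $t/s\to\gamma\in[0,\infty)$, then $R_n/s\xrightarrow{\mathcal D}W'-\gamma/W^2$.*

*(b) If $t/s\to\infty$ and $t\to0$, then $R_n/t\xrightarrow{\mathcal D}-1/W^2$.*

*(c) If $t\to\gamma\in(0,\infty]$, then $\widehat r_n(x)/m(x)\xrightarrow{\mathcal D}W^2/(\gamma+W^2)$.*

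**THEOREM 3.4.** *Assume (H1)–(H5). For every $q>1/2$,*
$$\mathrm E|R_n|^q\sim s^q\,\mathrm E|W|^q+\Psi_q(t),\qquad \Psi_q(t)=\mathrm E\left[\Big(\frac t{t+W^2}\Big)^q\right].$$
*In particular, if $t\to0$, then*
$$\mathrm E[R_n^2]\sim s^2+\sqrt{\pi t/8}.\tag{4}$$

**Remark 2.** For the uniform kernel, (4) becomes
$$\mathrm E[R_n^2]\sim\frac1{N\mu^2\bar G(m(x))}+\frac\pi4\lambda\sqrt N .$$
The minimum of this expression and the equations $t=s$ and $t=1$ define three thresholds:
$$N_1=\left(\frac8{\pi\lambda\mu^2\bar G(m(x))}\right)^{2/3},\qquad N_2=\left(\frac{4}{\pi^2\lambda^4\mu^2\bar G(m(x))}\right)^{1/3},\qquad N_3=\frac2{\pi\lambda^2}.\tag{5}$$
For $N_1\ll N\ll N_2$, the estimator is asymptotically normal with a decreasing standard error, while its mean squared error increases. For $N_2\ll N\ll N_3$, its relative error still tends to zero but has a one-sided Lévy limit. Censoring changes $N_1$ and $N_2$ and leaves $N_3$ unchanged.

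Both theorems rest on one decomposition. By scale equivariance, **we take $m(x)=1$ in the lemmas and in all proofs**, so that $\mu=1/\sigma$. Put $\eta=\mu^{-A-2}$, and call a response *small* if $|Y_i|\le\eta$. Let
$$\rho_l(y)=y^{-l}\mathrm I_{\{|y|>\eta\}}\quad(l=1,2),\qquad \psi=\rho_1-r^\sharp\rho_2,\qquad \widetilde w_i=\frac{\delta_iK_i}{\bar G(Y_i)},$$
$$D=\frac1{\kappa_1}\sum_iw_i\rho_2(Y_i),\qquad J'=\frac1{\kappa_1}\sum_{|Y_i|\le\eta}\frac{w_i}{Y_i^2},\qquad J=\frac1{\kappa_1}\sum_{|Y_i|\le\eta}\frac{\delta_iK_i}{Y_i^2},\qquad Q=\frac{J'}{D+J'}.$$
Let $\check r_n$ be (1) with the small responses omitted from both sums, and put $Z=\check r_n/r^\sharp-1$. Since (1) is a weighted mean, $\widehat r_n=(1-Q)\check r_n+Q\vartheta$ for some $|\vartheta|\le\eta$. Hence
$$R_n=(1-Q)Z-Q\,(1-\vartheta/r^\sharp).\tag{6}$$
The following lemmas control the terms of (6). They all assume (H1)–(H5). We write $\mathrm E_u$ for expectation given $X=u$, and $\|\cdot\|_k$ for the $L^k$ norm.

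**LEMMA 3.5.** *We have $\lambda=O(e^{-c\mu})$ and $r^\sharp=1+O(\sigma^2)$. The following hold uniformly in $u\in B(x,h)$.*

*(i) The density of $|Y|$ given $X=u$ is $(1+o(1))\lambda$, uniformly on $(0,\eta]$.*

*(ii) For every $k\ge1$, $\mathrm E_u|\rho_l(Y)-1|^k+\mathrm E_u|\psi(Y)|^k=O(\sigma^k)$ and $\mathrm E_u[\bar G(Y)^{-k}]=O(1)$. Moreover, $\mathrm E_u[\psi(Y)^2/\bar G(Y)]\sim\sigma^2/\bar G(1)$.*

*(iii) $\mathrm E_u[\psi(Y)]=O(\beta)$, where $\beta=\omega+\lambda\mu^c=o(s+t\wedge1)$.*

**LEMMA 3.6.** *Let $S=\kappa_1^{-1}\sum_i\{\widetilde w_i\psi(Y_i)-\mathrm E[\widetilde w_i\psi(Y_i)]\}$. Then $S/s\xrightarrow{\mathcal D}W'$. For all $k\ge1$ and $\epsilon>0$,*
$$\|S\|_k=O(s),\qquad \|Z-S\|_k=o(s)+O(\beta),\qquad \mathrm P(|D-1|>\epsilon)=O(N^{-k}).$$

**LEMMA 3.7.**

*(i) $\mathrm P(J>v)\le c\sqrt{t/v}$ for all $v>0$.*

*(ii) If $\liminf t/s>0$, then $J/t\xrightarrow{\mathcal D}W^{-2}$.*

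*(iii) For all $k\ge1$ and $\epsilon>0$, the inequality $|Q-J/(1+J)|\le\epsilon J/(1+J)$ holds outside an event of probability $o(s^k)$.*

*(iv) For $q>1/2$, $\mathrm E[Q^q]=(1+o(1))\Psi_q(t)+o(s^q)$.*

### 3.3 Precision limit and first collapse

We return to a fixed model and let the sample size be unlimited. Put
$$\mathcal E=\frac34\left(\frac{\pi^2\lambda^2}{\mu^2\,\bar G(m(x))}\right)^{1/3}.$$
In the additive Gaussian model, this is the expression given in the introduction.

**THEOREM 3.8.** *Assume (H1)–(H4). For every $\epsilon>0$ there is $\sigma_0>0$ such that the following hold for each fixed $\sigma<\sigma_0$.*

*(a) For every deterministic sequence $h_n\to0$,*
$$\liminf_{n\to\infty}\ \inf_{a\ge m(x)/2}\mathrm E[(\widehat r_n(x)-a)^2]\ge(1-\epsilon)\,m(x)^2\mathcal E.$$

*(b) If $K=\mathrm I_{[0,1)}$ and $n\phi_x(h_n)\to N_1$, then*
$$\limsup_{n\to\infty}\mathrm E[(\widehat r_n(x)-r^\sharp(x))^2]\le(1+\epsilon)\,m(x)^2\mathcal E.$$

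Because of the infimum over $a$, the lower bound does not depend on our choice of $r^\sharp$ as the target. By (b), it is attained to first order with a *bounded* expected number of neighbours.

Finally, let $\widehat r_{n,k}(x)$ be (1) with $K_i=1$ for the $k$ curves nearest to $x$ and $K_i=0$ for the others. Ties are broken by index. In the minimum below we skip those $k$ for which all $k$ neighbours are censored, and an empty minimum equals 1.

**THEOREM 3.9.** *Assume (H1)–(H4). Let $U$ be uniform on $(0,1)$ and independent of $W$. For every $\gamma>0$, as $n\to\infty$ and then $\sigma\to0$,*
$$\min_{k\le\gamma N_3}\frac{\widehat r_{n,k}(x)}{m(x)}\xrightarrow{\mathcal D}\frac{UW^2}{\gamma+UW^2}.$$

Consequently, for $0<\theta<1$, the first $k$ at which the estimate falls below $\theta m(x)$, divided by $N_3$, has the law of $\theta^{-1}(1-\theta)UW^2$ in the same iterated limit.

## 4. Numerical Illustration

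Consider the additive Gaussian model with the uniform kernel and no censoring. Then (5) reads
$$N_1=\Big(\frac{32}\pi\Big)^{1/3}\frac{e^{\mu^2/3}}{\mu^2},\qquad N_2=\frac{e^{2\mu^2/3}}{\mu^2},\qquad N_3=\frac{e^{\mu^2}}{\mu^2}.$$
Table 1 evaluates these first-order formulas. Its entries are not simulation results, and for the smaller values of $\mu$ they indicate orders of magnitude only.

Table 1. Thresholds and least relative root mean squared error.

| $\mu$ | $N_1$ | $N_2$ | $N_3$ | $\sqrt{\mathcal E}$ |
|---|---|---|---|---|
| 5 | $3.6\times10^{2}$ | $6.9\times10^{5}$ | $2.9\times10^{9}$ | $1.8\times10^{-2}$ |
| 6 | $9.8\times10^{3}$ | $7.4\times10^{8}$ | $1.2\times10^{14}$ | $2.9\times10^{-3}$ |
| 8 | $6.2\times10^{7}$ | $5.3\times10^{16}$ | $9.7\times10^{25}$ | $2.7\times10^{-5}$ |
| 10 | $6.5\times10^{12}$ | $9.0\times10^{26}$ | $2.7\times10^{41}$ | $6.8\times10^{-8}$ |

Mechab et al. (2019) take $n=100$, $\sigma=1$ and $m(x)=4\exp\{1/(1+\int_0^\pi x^2)\}$, with curves bounded by 1. Thus $5.09\le\mu\le10.88$, and their experiment lies below $N_1$ at every curve. This agrees with the stability that they observe.

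Negative responses begin to appear in the ball when $N\asymp\mu e^{\mu^2/2}$, which lies between $N_1$ and $N_2$. So the mean squared error turns upward while a negative response is still unlikely, and normality persists after many have appeared.

## 5. Concluding Remarks

Under (H1)–(H4), the relative error regression estimator tends to zero at any fixed noise level when $h\to0$ and $N\to\infty$. For small noise and negligible smoothing bias, it first estimates the finite part ratio $r^\sharp$, with the limit laws and risk given in Theorems 3.3 and 3.4. Conditioning the response to be positive only halves $\lambda$.

The deterioration comes entirely from the small responses. By Lemma 3.6, omitting them gives a relative mean squared error of order at most $s^2+\omega^2+\lambda^2\mu^c$, with no term that increases with $N$. The cut-off used there depends on unknown quantities. We have not studied its selection from the data, nor data-driven bandwidths.

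## Appendix

By (H2), there is $k_0>0$ such that $\mathrm P(K_1\ge k_0)\ge c\,\phi_x(h)$ for small $h$. We also use repeatedly that $w_i\ge\delta_iK_i$.

**Proof of Lemma 3.2.** If $Y_i\le0$, then $\delta_i=L_i=1$. So let $y=Y_i>0$, and condition on all $(X_j,Y_j)$ and on $\delta_i=1$. For $0\le v<y$, put
$$R(v)=\#\{j\ne i:T_j\ge v\},\qquad L(v)=\bar G(v)/\bar G_n(v),\qquad \Lambda=-\log\bar G.$$
We use the counting process description of the Kaplan–Meier estimator (Gill, 1980). Censorings occur with intensity $R\,\mathrm d\Lambda$. Since subject $i$ is also at risk, each censoring multiplies $L$ by $1+1/R$. Between censorings, $\mathrm dL=-L\,\mathrm d\Lambda$. Also, $L(0)=1$ and $L\le n$. For a polynomial $F$ we therefore have
$$\mathrm E F(L(v))=F(1)+\int_0^v\mathrm E[\mathcal AF]\,\mathrm d\Lambda,\qquad \mathcal AF=R\{F(L+L/R)-F(L)\}-LF'(L),$$
where the first term of $\mathcal AF$ is zero when $R=0$.

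For $F(L)=L$ we get $\mathcal AF\le0$. Hence $\mathrm E L\le1$, and $\mathrm E^*[w_i]\le K_i$. For $F(L)=L^{2k}$ we get $\mathcal AF\le4^kF$. Gronwall's lemma then gives $\mathrm E L^{2k}\le\bar G(y)^{-4^k}$.

Now take $F(L)=(L-1)^k$. For $R\ge1$, Taylor's formula gives
$$\mathcal AF\le c\{|L-1|^{k-2}L^2R^{-1}+L^kR^{1-k}\}.$$
For $R=0$, $\mathcal AF\le kL|L-1|^{k-1}$. In both cases, Young's inequality yields
$$\mathcal AF\le cF+cL^k(R+1)^{-k/2}.$$
The variable $R(v)$ is at least $b=\#\{j\ne i:Y_j\ge y,\ C_j\ge y\}$, which is binomial with parameters $n_i-1$ and $\bar G(y)$. Moreover,
$$\mathrm E(b+1)^{-k}\le k!\,\mathrm E\frac1{(b+1)\cdots(b+k)}\le\frac{k!}{(n_i\bar G(y))^k}.\tag{7}$$
By the Cauchy–Schwarz inequality, $\mathrm E[L^k(R+1)^{-k/2}]\le c\,\bar G(y)^{-c}n_i^{-k/2}$. Gronwall's lemma and $\Lambda(y)\le1/\bar G(y)$ finish the proof. ∎

**Proof of Theorem 3.1.** The Cauchy–Schwarz inequality gives
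$$\widehat r_n(x)^2\le\frac{\sum_i w_i}{\sum_i w_iY_i^{-2}}.$$
The numerator is $O_{\mathrm P}(N)$ by Lemma 3.2. Fix $a>0$. For large $n$, the number of indices with $K_i\ge k_0$, $\delta_i=1$ and $0<Y_i<a/N$ is binomial with mean at least $ca$, where $c$ does not depend on $a$. So the denominator is at least $k_0N^2/a^2$ with probability at least $1-e^{-ca}$. Since $a$ is arbitrary, the result follows. ∎

From now on, constants do not depend on $n$, $h$ or $\sigma$.

**Proof of Lemma 3.5.** Log-concavity gives $p(v)=O(e^{-c|v|})$, and $\mathrm P(\varepsilon\le v)=O(p(v))$ as $v\to-\infty$. In particular, $\lambda=O(e^{-c\mu})$.

Consider first the additive model. Write $a=m(u)$ and $f_a(y)=\mu p(\mu(y-a))$. For $|y|\le\eta$ and $|a-1|\le\omega$, (H3) gives
$$|V(\mu(y-a))-V(-\mu)|\le c\mu^{A+1}(\eta+\omega)\to0.$$
This proves (i). Together with (H3), it also gives $|f'|+|f''|=O(\lambda\mu^c)$ on $[-\eta,\eta]$. Splitting the integrals (2) at $\eta$, we obtain
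$$\mathrm E_x\rho_1(Y)=g_1^\sharp+O(\lambda\mu^c),\qquad \mathrm E_x\rho_2(Y)=g_2^\sharp+\frac{2f(0)}\eta+O(\lambda\mu^c)=g_2^\sharp+O(\lambda\mu^c).\tag{8}$$

The event $\{Y<1/2\}$ has conditional probability $O(e^{-c\mu})$, while $|\rho_l|\le\eta^{-l}$ is bounded by a power of $\mu$. This event therefore makes an exponentially small contribution to every moment of $\rho_l(Y)$. Taylor's formula on its complement gives
$$\rho_l(Y)=1-l(Y-1)+O(\sigma^2)\quad\text{in every }L^k.$$
With (8) and $\mathrm E\varepsilon=0$, it follows that $g_l^\sharp$ and $r^\sharp$ equal $1+O(\sigma^2)$. Since $\omega=o(\sigma)$, we also get $\psi(Y)=\sigma\varepsilon+o(\sigma)$ in every $L^k$. Statement (ii) now follows from (H4) and the continuity of $\bar G$.

For (iii), let $\Gamma(a)=\int\psi f_a$. By (8), $\Gamma(1)=O(\lambda\mu^c)$. For $|a-1|\le\omega$,
$$\Gamma'(a)=\int_{|y|>\eta}\psi'f_a+O(\lambda\eta^{-2})=O(1).$$
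Hence $\Gamma(a)=O(\beta)$. By (3), $s^2t\asymp\sigma^2\lambda^2$, so
$$s+t\ge c(\sigma\lambda)^{2/3}.\tag{9}$$
Since $\lambda$ is exponentially small, (9) and (H5) give $\beta=o(s+t\wedge1)$.

In the positive model, the conditioning removes an event of probability $O(\lambda)$ and multiplies the density on $(0,\infty)$ by $1+O(\lambda)$. Statements (i) and (ii) are preserved, with $\nu=1$. The mean $\mathrm E_u\psi(Y)$ changes by $O(\lambda\eta^{-2})$, so (iii) is preserved too. ∎

**Proof of Lemma 3.6.** By Lemma 3.5, $\mathrm{Var}(S)\sim s^2$. For $k\ge2$, the sum of the absolute $k$th moments of the summands of $S$ is $O(\sigma^kN^{1-k})$. Lyapunov's theorem and Rosenthal's inequality give the two statements on $S$.

*Estimated weights.* Let $\varphi=\varphi_n$ satisfy $\sup_{u\in B(x,h)}\mathrm E_u|\varphi(Y)|^k=O(1)$ for all $k$. We claim that, for all $k$,
$$\Big\|\kappa_1^{-1}\sum_i(w_i-\widetilde w_i)\varphi(Y_i)\Big\|_k=o(N^{-1/2}).\tag{10}$$
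We may take $k$ even. By Lemma 3.2 and Minkowski's inequality, the norm under $\mathrm E^*$ is at most
$$cN^{-1}\sum_ia_in_i^{-1/2},\qquad a_i=\mathrm I_{B(x,h)}(X_i)\,|\varphi(Y_i)|\,\bar G(Y_i)^{-c}.$$
Given $X_i$, all moments of $a_i$ are bounded. Let $M$ be the number of curves in the ball. Then $M$ and $\sum_i a_i$ are $O(N)$ in every $L^k$.

By (H1), choose $y_0>1$ with $\mathrm P(m(X)>y_0)>0$. The count $b=\#\{j:Y_j>y_0\}$ is binomial, with success probability bounded away from zero. If $Y_i\le y_0$, then $n_i\ge b+1$. By the binomial bound used in (7) and the Cauchy–Schwarz inequality, these indices contribute $O(n^{-1/2})$ in $L^k$. This is $o(N^{-1/2})$, because $\phi_x(h)\to0$.

The $n_i$ are almost surely distinct positive integers. By Hölder's inequality, the remaining indices satisfy
$$\sum_{Y_i>y_0}a_in_i^{-1/2}\le\Big(\sum_{Y_i>y_0}a_i^3\Big)^{1/3}\Big(\sum_{j\le M}j^{-3/4}\Big)^{2/3}\le c\Big(\sum_{Y_i>y_0}a_i^3\Big)^{1/3}M^{1/6}.$$
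Since $\mathrm P(Y>y_0\mid X=u)\to0$ uniformly on the ball, Minkowski's inequality given the curves shows that $\sum_{Y_i>y_0}a_i^3=o(N)$ in every $L^k$. So the right side is $o(N^{1/2})$ in $L^k$, which proves (10).

*The denominator.* The variable $\kappa_1^{-1}\sum_i\widetilde w_i\rho_2(Y_i)$ has mean $1+O(\sigma)$. By Rosenthal's inequality and (10), $D$ differs from this mean by $O(N^{-1/2})$ in every $L^k$. This gives the stated probability bound and $\|D-1\|_k\to0$.

Also, $D$ is at least $c/N$ times the number of indices with $K_i\ge k_0$, $\delta_i=1$ and $1/2\le Y_i\le2$. This count is binomial with mean at least $cN$. By Chernoff's bound, $\mathrm P(D<d_0)\le e^{-cN}$ for some constant $d_0>0$.

*The ratio.* On $\{D\ge d_0\}$,
$$Z=\frac{\kappa_1^{-1}\sum_iw_i\psi(Y_i)}{r^\sharp D}.$$
By Lemma 3.5(iii) and (10) with $\varphi=\psi/\sigma$, the numerator equals $S+O(\beta)+o(s)$ in $L^k$. Moreover, $\|S(r^\sharp D-1)\|_k=o(s)$. This gives the required bound on $\{D\ge d_0\}$.

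On the complement we use $|\check r_n|\le\sum_i|Y_i|\,\mathrm I_{B(x,h)}(X_i)$, which is $O(N)$ in $L^{2k}$. The contribution to $\|Z-S\|_k$ is $O(Ne^{-cN})$. This is $o(s)$, because $N/\log\mu\to\infty$. ∎

**Proof of Lemma 3.7.** Write $J=\sum_i\xi_i$, where the variables $\xi_i=\kappa_1^{-1}\delta_iK_iY_i^{-2}\mathrm I_{\{|Y_i|\le\eta\}}$ are independent and identically distributed. By Lemma 3.5(i) and $\bar G(\eta)\to1$, uniformly in $v>0$,
$$n\mathrm P(\xi_1>v)=(1+o(1))\,\lambda n\,\mathrm E\min\Big\{\eta,\sqrt{K_1/(\kappa_1v)}\Big\}\le(1+o(1))\sqrt{\frac{2t}{\pi v}}.\tag{11}$$
Equality holds in the last step when $v\ge v_0:=\sup K/(\kappa_1\eta^2)$. Integrating against $\theta e^{-\theta v}$ gives
$$n\mathrm E[1-e^{-\theta\xi_1}]\sim\sqrt{2\theta t}\qquad\text{whenever }\theta=\theta_n>0\text{ and }\theta v_0\to0.\tag{12}$$

(i) By (11),
$$\mathrm P(J>v)\le n\mathrm E\min(\xi_1/v,1)=\frac1v\int_0^vn\mathrm P(\xi_1>z)\,\mathrm dz\le c\sqrt{t/v}.$$

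(ii) If $t\ge cs$, then $N^{3/2}\ge c\sigma\lambda^{-2}$, so $N$ grows at least exponentially in $\mu$. Hence $v_0/t\le c/(\sigma\eta^2\sqrt N)\to0$. By (12), $\mathrm E e^{-\theta J/t}\to e^{-\sqrt{2\theta}}$ for each fixed $\theta>0$. This is the Laplace transform of $W^{-2}$.

(iii) If $J=0$, then $Q=0$. Moreover, $\mathrm P(J>0)\le cN\lambda$.

For an uncensored small response, $\bar G_n(Y_i-)\ge n^{-1}\#\{j:T_j>\eta\}$. The mean of this fraction tends to 1. By Hoeffding's inequality and Lemma 3.6, for any $\epsilon'>0$ we have
$$J\le J'\le(1+\epsilon')J\quad\text{and}\quad|D-1|\le\epsilon'$$
outside an event of probability $O(N^{-k-1})$. For small $\epsilon'$, these inequalities imply the one claimed. The exceptional probability is therefore at most
$$c\min(N\lambda,N^{-k-1})\le c\lambda^{1/2}N^{-k/2}=o(s^k).$$

(iv) By (iii), it suffices to treat $\mathrm E[g(J)]$, where $g(v)=(v/(1+v))^q$. Note that $\Psi_q(t)=\mathrm E[g(t/W^2)]$. We argue along subsequences. If $t\to\gamma\in(0,\infty]$, the claim follows from (ii) and bounded convergence.

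Suppose that $t\to0$. Since $q>1/2$, the integral $\int_0^\infty g'(v)v^{-1/2}\mathrm dv$ is finite. Dominated convergence gives
$$\frac{\Psi_q(t)}{\sqrt t}\to\int_0^\infty g'(v)\sqrt{\frac2{\pi v}}\,\mathrm dv=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{\mathrm dz}{(1+z^2)^q}.\tag{13}$$
If $\sqrt t=o(s^q)$, then (i) and (13) show that $\mathrm E[g(J)]$ and $\Psi_q(t)$ are both $o(s^q)$.

If instead $\sqrt t\ge cs^q$, then $N$ grows at least exponentially in $\mu$, so $v_0\to0$. By (12), for each fixed $\theta>0$,
$$\int_0^\infty e^{-\theta v}\,\frac{\mathrm P(J>v)}{\sqrt t}\,\mathrm dv=\frac{1-\mathrm Ee^{-\theta J}}{\theta\sqrt t}\to\sqrt{\frac2\theta}.$$
The limit is the Laplace transform of $\sqrt{2/(\pi v)}$. The continuity theorem for Laplace transforms of measures (Feller, 1971, Section XIII.1) gives convergence of the integrals over bounded intervals. By monotonicity in $v$, we get $\mathrm P(J>v)/\sqrt t\to\sqrt{2/(\pi v)}$ for each $v>0$. By (i) and dominated convergence, $\mathrm E[g(J)]/\sqrt t$ has the limit in (13). ∎

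**Proof of Theorem 3.3.** By Lemma 3.6, $Z=o_{\mathrm P}(t)$ in case (b), and $Z=o_{\mathrm P}(1)$ in case (c). Both statements then follow from (6) and Lemma 3.7(ii)–(iii).

In case (a), the same lemmas give $R_n/s=S/s-J/s+o_{\mathrm P}(1)$. If $\gamma=0$, then $J/s\to0$ in probability by Lemma 3.7(i).

If $\gamma>0$, it remains to prove that $S/s$ and $J/s$ are asymptotically independent. Let $\zeta$ be the first summand of $S/s$. On $\{\xi_1>0\}$ we have $\psi(Y_1)=0$, so there $\zeta$ equals a deterministic number that tends to zero. By (12), for $\alpha\in\mathbb R$ and $\theta>0$,
$$\mathrm E[(e^{\mathrm i\alpha\zeta}-1)(e^{-\theta\xi_1/s}-1)]=o(1/n).$$
Together with the moment bounds on $\zeta$ and (12), this gives
$$\mathrm E\,e^{\mathrm i\alpha\zeta-\theta\xi_1/s}=1-\frac{\alpha^2/2+\sqrt{2\theta\gamma}+o(1)}n.$$
Taking $n$th powers shows that $(S/s,J/s)\xrightarrow{\mathcal D}(W',\gamma/W^2)$. ∎

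**Proof of Theorem 3.4.** We use the elementary inequality
$$\big||a+b|^q-|a|^q\big|\le\epsilon|a|^q+c_{\epsilon,q}|b|^q,\qquad\epsilon>0.\tag{14}$$
By passing to subsequences, it suffices to treat two cases.

*Case 1: $s^q=o(\Psi_q(t))$.* Since $\Psi_q(t)\ge c(t\wedge1)^q$, Lemmas 3.5 and 3.6 give $\mathrm E|Z|^q=o(\Psi_q(t))$. By (6), (14) and Lemma 3.7(iv), $\mathrm E|R_n|^q\sim\mathrm E[Q^q]\sim\Psi_q(t)$.

*Case 2: $\Psi_q(t)=O(s^q)$.* Then $t\to0$, and (13) gives $t=O(s^{2q})=o(s)$. So $Z/s$ converges in law to $W'$ and is bounded in every $L^k$, while $Q/s\to0$ in probability. Choose $\epsilon_n\to0$ such that the event $E_n=\{Q>\epsilon_ns\}$ has probability tending to zero. By (6) and uniform integrability,
$$\mathrm E[|R_n|^q;E_n^c]=s^q\,(\mathrm E|W|^q+o(1)).$$
We also have $\mathrm E[|Z|^q;E_n]=o(s^q)$ and $\mathrm E[Q^q;E_n^c]=o(s^q)$. Thus (6), (14) and Lemma 3.7(iv) give
$$\mathrm E[|R_n|^q;E_n]=\Psi_q(t)+o(s^q).$$
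Adding the two parts proves the first statement.

For $q=2$, the limit in (13) equals $\sqrt{\pi/8}$, which gives (4). ∎

**Proof of Theorem 3.8.** Hölder's inequality gives $\kappa_1^3\le\kappa_2\kappa_{1/2}^2$. By the inequality of arithmetic and geometric means,
$$s^2+\sqrt{\pi t/8}\ \ge\ 3\Big(\frac{\pi s^2t}{32}\Big)^{1/3}=\mathcal E\,\Big(\frac{\kappa_2\kappa_{1/2}^2}{\kappa_1^3}\Big)^{1/3}\ \ge\ \mathcal E.\tag{15}$$
Both inequalities are equalities for the uniform kernel with $N=N_1$.

Suppose that (a) fails for a sequence of noise levels tending to zero. For each level, choose a sample size and a target $a\ge1/2$ such that
$$\mathrm E[(\widehat r_n-a)^2]<(1-\epsilon)\mathcal E.\tag{16}$$
The sample sizes can be taken increasing, and so large that $h\to0$ and $\omega\le\lambda$. By (9), all of (H5) then holds, except possibly $N/\log\mu\to\infty$. We pass to subsequences in what follows.

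If $N=O(\log\mu)$, the ball is empty with probability at least $e^{-2N}\ge\mu^{-c}$. On this event $\widehat r_n=0$. This contradicts (16), because $\mathcal E$ is exponentially small. So we may assume (H5).

If $t\to\gamma\in(0,\infty]$, the limit in Theorem 3.3(c) is either nondegenerate or zero. This also contradicts (16). So we may assume that $t\to0$.

We claim that $(\mathrm ER_n)^2=o(s^2+\sqrt t)$. If $\sqrt t=O(s^2)$, then $R_n/s$ is bounded in $L^2$ and converges in law to $W'$, so $\mathrm ER_n=o(s)$. If $s^2=o(\sqrt t)$, Theorem 3.4 with $q=1$ gives $(\mathrm E|R_n|)^2=O(s^2+t)=o(\sqrt t)$. This proves the claim.

By (4), (15) and $r^\sharp\to1$, it follows that
$$\mathrm E[(\widehat r_n-a)^2]\ge\mathrm{Var}(\widehat r_n)\sim s^2+\sqrt{\pi t/8}\ge\mathcal E.$$
This contradicts (16) and proves (a).

If (b) failed, the same selection would give a sequence satisfying (H5), with $N\sim N_1$ and mean squared error above $(1+\epsilon)\mathcal E$. Along this sequence $t\to0$. By (4) and the equality case of (15), the error is asymptotic to $\mathcal E$, a contradiction. ∎

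**Proof of Theorem 3.9.** Put $\ell=\lfloor\gamma N_3\rfloor$.

*The limit in $n$.* Fix $\sigma$. By (H1), the distances from $x$ to its $\ell$ nearest curves tend to zero. The corresponding pairs $(Y,C)$ therefore converge in total variation to $\ell$ independent pairs $(Y_i,C_i)$ drawn at $X=x$. Since $\mathrm P(T>y)>0$ for all $y$, $\bar G_n$ is uniformly consistent on bounded intervals. So the minimum converges in law to $\min_{k\le\ell}\widetilde r_k$, where $\widetilde r_k$ is computed from the first $k$ of these pairs with weights $\widetilde w_i=\delta_i/\bar G(Y_i)$.

*Reduction to the small responses.* Now let $\sigma\to0$. Lemma 3.5(i)–(ii) applies at $u=x$, where its proof uses only $\sigma\to0$. Put
$$z_i=\widetilde w_iY_i^{-2}\mathrm I_{\{|Y_i|\le\eta\}},\qquad J_k=\frac1k\sum_{i\le k}z_i,\qquad D_{k,l}=\frac1k\sum_{i\le k}\widetilde w_i\rho_l(Y_i).$$
Then $\widetilde r_k=(D_{k,1}+\vartheta_kJ_k)/(D_{k,2}+J_k)$ with $|\vartheta_k|\le\eta$.

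The differences $e_{i,l}=\widetilde w_i\rho_l(Y_i)-\mathrm I_{\{C_i>1\}}/\bar G(1)$ tend to zero in probability and are bounded in $L^2$. The maximal inequality for averages of independent, identically distributed variables gives
$$\mathrm P\Big(\sup_k\frac1k\sum_{i\le k}|e_{i,l}|>\epsilon\Big)\le\frac{\mathrm E|e_{1,l}|}{\epsilon}\to0.$$
Combine this with the strong law for the variables $\mathrm I_{\{C_i>1\}}$. For every $\epsilon>0$, we obtain a fixed $k_1$ such that $\sup_{k\ge k_1}|D_{k,l}-1|\le2\epsilon$ for $l=1,2$, with probability at least $1-\epsilon-o(1)$.

For $k<k_1$, $J_k=0$ with probability tending to one. For these $k$, $\widetilde r_k$ is a weighted mean of $Y_1,\dots,Y_k$ whenever it is not skipped, and so it tends to 1. Hence
$$\min_{k\le\ell}\widetilde r_k=\frac1{1+\max_{k\le\ell}J_k}+o_{\mathrm P}(1).\tag{17}$$

*The law of the maximum.* The calculation (11)–(12), with $n$ replaced by $\ell$ and $K_i=1$, gives $J_\ell\xrightarrow{\mathcal D}\gamma/W^2$.

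We use the ballot theorem of Takács (1967). It states that, for exchangeable nonnegative integer variables $b_1,\dots,b_\ell$,
$$\mathrm P(b_1+\dots+b_k<k\text{ for all }k\le\ell)=\mathrm E\Big[\Big(1-\frac{b_1+\dots+b_\ell}\ell\Big)_+\Big].$$
For $a>0$, apply it to $b_i=\lceil z_i/a\rceil$ and to $b_i=\lfloor z_i/a\rfloor$. The two probabilities bound $\mathrm P(\max_{k\le\ell}J_k<a)$ from below and from above. Each nonzero $z_i$ is at least $\eta^{-2}$, so rounding changes the sums by a factor $1+O(\eta^2)$. Therefore
$$\mathrm P\Big(\max_{k\le\ell}J_k<a\Big)\to\mathrm E\Big[\Big(1-\frac\gamma{aW^2}\Big)_+\Big]=\mathrm P\Big(\frac\gamma{UW^2}<a\Big).$$
Together with (17), this proves the theorem. ∎
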